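# A Classification of Convex Noise Models with Norm-Independent Chebyshev Centers for Sufficiently Long Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a best worst-case estimate can be chosen independently of the norm. The setting is linear regression with $p$ outputs and $T\ge 2p+2$ samples, where the noise matrix lies in a compact convex set with nonempty interior. It is shown that all sets of data-consistent systems have a Chebyshev center common to all norms if and only if the noise set is *quadratic*. This means that it is a union of sets defined by real, complex, or quaternionic quadratic matrix inequalities with shared center and weights. A weighted least-squares estimate is then the common center. For every other such noise set, there are regressors for which no affine estimator comes within a finite factor of the Chebyshev radius, in any norm. Two versions for dynamical systems are also proved. The first concerns least squares for ARX models with $s$ regressors and $T>2ps$. The second concerns common centers for input-state models with $s<T$ and noise sets symmetric about the origin.

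## 1 Introduction

Set-membership identification and data-driven control start from a noise model, that is, a set known to contain the matrix of noise samples [2]. Together with the data, it determines the set of data-consistent systems. Much of the recent literature describes the noise by a quadratic matrix inequality (QMI) [3]. Alternatives include bounds on individual samples and generalized Frobenius norm bounds [4].

A best worst-case estimate of the system is a *Chebyshev center* of the set of data-consistent systems. In general, this center is a nonlinear function of the measurements and changes with the norm in which the error is measured. Shakouri, van Waarde, and Camlibel [1] showed that QMI noise models are an exception. For these models, a generalized least-squares estimate is a Chebyshev center for all norms at once. This raises the converse question: how far can one move away from a QMI before this property is lost?

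For a single output, the answer follows from classical geometry. Least squares is optimal under ellipsoidal noise bounds [5]. Conversely, in dimension at least three, a convex body whose plane sections are all centrally symmetric is an ellipsoid. This goes back to Brunn; see the survey [7]. The Blaschke–Kakutani theorem [7, 8] characterizes ellipsoids by contractive projections, and a related link between linear algorithms and Hilbert norms appears in [6].

These theorems do not settle the case of several outputs. The data then probe only a thin family of sections of the noise set, and QMI-induced sets are in general not ellipsoids. Haddad [9] showed that the convex bodies of matrices fixed by certain orthogonal symmetrizations are those invariant under one-sided rotations. There, a Euclidean structure is given in advance, whereas here its existence has to be proved. To our knowledge, the multi-output problem has not been solved before.

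In this paper, we solve it for compact convex noise sets with nonempty interior, $p$ outputs, and $T\ge2p+2$ samples. No smoothness or symmetry is assumed. We prove that the following are equivalent:

- a norm-independent center exists for all data;
- for all regressors, some affine estimator is optimal up to a finite factor in some norm;
- one weighted least-squares estimate is exactly optimal for all data and all norms;
- the noise set belongs to an explicit class built from QMIs.

Throughout, optimality is measured against the Chebyshev radius of the data at hand, as in [1], and not against the largest radius over all data.

We also treat data from dynamical systems, where regressors and outputs cannot be chosen independently. For ARX models with $s$ regressors and $T>2ps$, a weighted least-squares estimate is either optimal for all data and all norms, or it returns a wrong system for some data that determine the system uniquely. For input-state models with $s<T$ and noise sets symmetric about the origin, common centers along trajectories already force the classification.

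Section 2 introduces the setting and the class of noise models. Section 3 proves the classification, Section 4 applies it to data-driven modeling, and Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Notation

We write $[a,b]$ for an interval of integers and $e_i$ for a standard basis column. The row vector $[0\ \cdots\ 0\ 1]$ of length $T$ is denoted by $\eta$. The abbreviation a.e. refers to Lebesgue measure, and $df(w)[z]$ is the derivative of $f$ at $w$ applied to $z$.

Let $\mathbb E=\mathbb R^{p\times T}$, with $\langle A,B\rangle=\operatorname{tr}(AB^\top)$. A *weight* is a self-adjoint positive definite operator $Q$ on $\mathbb E$. It defines the inner product $\langle A,B\rangle_Q=\langle Q(A),B\rangle$ and the norm $\|\cdot\|_Q$. For a subspace $V$ of row vectors, $\mathbb E_V$ consists of the matrices in $\mathbb E$ with rows in $V$, and $P_V$ is the $Q$-orthogonal projection onto $\mathbb E_V$. If $V$ is the row space of $X$, we write $\mathbb E_X$ and $P_X$.

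A *convex body* is a compact convex set with nonempty interior. The support function of a convex body $\mathcal W$ is $h(N)=\max_{W\in\mathcal W}\langle N,W\rangle$. Every norm is such a function. A support function is Lipschitz and differentiable a.e. Where it is differentiable, $\nabla h(N)$ is the unique maximizer [13, Sec. 25].

Let $p\le k\le T$. The map $X\mapsto\Theta X$ from $\mathbb R^{k\times T}$ to $\mathbb E$ is onto when $\Theta$ has full row rank. Hence, by Fubini's theorem, for a.e. $X$ the function $h$ is differentiable at $\Theta X$ for a.e. $\Theta$.

### 2.2 Data-consistent systems and their centers

Let $\mathcal W\subset\mathbb E$ be a convex body, and consider the model
$$Y=\Theta X+W,\qquad W\in\mathcal W,\tag{1}$$
with $s$ regressors $X\in\mathbb R^{s\times T}$ and unknown $\Theta\in\mathbb R^{p\times s}$. The set of data-consistent systems is
$$\Sigma(X,Y)=\{\Theta:Y-\Theta X\in\mathcal W\}.$$
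The data are *admissible* if $X$ has full row rank and $\Sigma(X,Y)$ is nonempty. This set is then compact and convex.

Given a norm $|\cdot|$, the *Chebyshev radius* is $\operatorname{rad}\Sigma=\min_C\max_{\Theta\in\Sigma}|C-\Theta|$, and a minimizer is a *Chebyshev center*. A *common center* is a Chebyshev center for every norm.

**Proposition 1.** *A point $C$ is a common center of a nonempty compact convex set $\Sigma$ if and only if $\Sigma$ is symmetric about $C$.*

*Proof.* Suppose that $\Sigma=2C-\Sigma$. For every $C'$ and $\Theta\in\Sigma$, we have $2|C-\Theta|\le|C'-\Theta|+|C'-(2C-\Theta)|$. Thus $C$ is a Chebyshev center.

Conversely, let $\ell$ be a linear functional and use the norms $|\ell(\cdot)|+\varepsilon\|\cdot\|_{\mathrm F}$. Letting $\varepsilon\to0$ shows that $C$ minimizes $\max_{\Theta\in\Sigma}|\ell(C-\Theta)|$. So $\ell(C)$ is the midpoint of $\ell(\Sigma)$. The support function of $\Sigma-C$ is therefore even. ∎

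For a weight $Q$ and $W_0\in\mathbb E$, the *weighted least-squares estimate* is
$$\hat\Theta=\arg\min_\Theta\|Y-\Theta X-W_0\|_Q.\tag{2}$$

We will also need data that determine the system uniquely. Suppose that the support function $h$ of $\mathcal W$ is differentiable at $N$, that $X$ has full row rank, and that $NX^\top=0$. Since $\langle N,\cdot\rangle$ vanishes on $\mathbb E_X$ and has a unique maximizer on $\mathcal W$,
$$\Sigma\big(X,\Theta X+\nabla h(N)\big)=\{\Theta\}\quad\text{for all }\Theta.\tag{3}$$

### 2.3 Quadratic noise models

A *structure* consists of a real-linear bijection
$$\Lambda=(\Lambda_1,\dots,\Lambda_r):\mathbb R^p\to\bigoplus_{j=1}^r\mathbb F_j^{a_j\times b_j},\qquad\mathbb F_j\in\{\mathbb R,\mathbb C,\mathbb H\},$$
and Hermitian positive definite matrices $\Psi_j$ of size $b_jT$ over $\mathbb F_j$. Here, $\mathbb H$ denotes the quaternions. For $W\in\mathbb E$ with columns $w_1,\dots,w_T$, put
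$$Z_j(W)=[\Lambda_j(w_1)\ \cdots\ \Lambda_j(w_T)]\,\Psi_j^{1/2},\qquad G_j(W)=Z_j(W)Z_j(W)^*.$$
The matrices $Z_j$ are linear coordinates on $\mathbb E$. The *weight of the structure* is given by $\|W\|_Q^2=\sum_j\operatorname{tr}G_j(W)$. Its *rotations* are the maps $(Z_j)\mapsto(Z_jU_j)$ with $U_j$ unitary over $\mathbb F_j$.

**Definition 2.** A convex body $\mathcal W$ is *quadratic* if there are a structure, a center $W_0$, and a set $\mathcal D$ of tuples of Hermitian matrices such that
$$\mathcal W=\bigcup_{D\in\mathcal D}\{W:G_j(W-W_0)\le D_j\text{ for all }j\in[1,r]\}.\tag{4}$$

One real block with $(a_1,b_1)=(p,1)$ and a single bound gives $(W-W_0)\Psi(W-W_0)^\top\le D$. This is the noise model of [1] after completing the square. The choice $(a_1,b_1)=(1,p)$ gives all ellipsoids in $\mathbb E$, as used in [4]. The choice $r=p$ allows a separately weighted energy bound for each output. Unions cover, for instance, bounds on the nuclear norm of $W$.

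**Proposition 3.** *Let $\mathcal W$ be a convex body, let $W_0\in\mathbb E$, and fix a structure with weight $Q$.*

*(a) Equation (4) holds for some $\mathcal D$ if and only if $\mathcal W-W_0$ is invariant under the rotations.*

*(b) If the support function of $\mathcal W-W_0$ is invariant under the rotations, then $\mathcal W$ is quadratic with center $W_0$, for a structure with weight $Q^{-1}$.*

*(c) If (4) holds, then $\Sigma(X,Y)$ is symmetric about the estimate (2) for all admissible data.*

*Proof.* (a) Rotations preserve each $G_j$, which gives necessity. For sufficiency, let $\mathcal D$ consist of the tuples $(G_j(W-W_0))_j$ with $W\in\mathcal W$. If $Z'Z'^*\le ZZ^*$, then $Z'=ZC$ for a contraction $C$. By the singular value decomposition, $C$ is a convex combination of unitary matrices. Applying this to one block at a time gives (4).

(b) Define $\Lambda'$ by $\theta^\top\theta'=\sum_j\operatorname{Re}\operatorname{tr}(\Lambda_j(\theta)\Lambda_j'(\theta')^*)$ for all $\theta,\theta'\in\mathbb R^p$, and put $\Psi_j'=\Psi_j^{-1}$. The coordinates of this structure satisfy
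$$\langle N,W\rangle=\sum_j\operatorname{Re}\operatorname{tr}\big(Z_j(N)Z_j'(W)^*\big).$$
Hence its weight is $Q^{-1}$, and its rotations are the adjoints of the original ones. They preserve $\mathcal W-W_0$, so (a) applies.

(c) The residual $\hat W=Y-\hat\Theta X-W_0$ is $Q$-orthogonal to $\mathbb E_X$. Multiplying each $Z_j$ from the left by a matrix $S_j$ amounts to multiplying $W$ from the left by a real matrix, and so preserves $\mathbb E_X$. Therefore
$$\sum_j\operatorname{Re}\operatorname{tr}\big(S_jZ_j(\Delta X)Z_j(\hat W)^*\big)=0$$
for all $S_j$ and $\Delta$. Thus $Z_j(\Delta X)Z_j(\hat W)^*=0$, and $G_j(\hat W+\Delta X)=G_j(\hat W-\Delta X)$. ∎

### 2.4 Algebras closed under adjoints

The three number systems enter through the following form of Wedderburn's theorem; see, e.g., [14].

**Proposition 4.** *Let $\mathcal C$ be a unital algebra of operators on a finite-dimensional real inner product space, closed under adjoints. There is an isometry of this space onto some $\bigoplus_j\mathbb F_j^{a_j\times b_j}$, with inner product $\sum_j\operatorname{Re}\operatorname{tr}(Z_jZ_j'^*)$, under which $\mathcal C$ becomes the algebra of all left multiplications $(Z_j)\mapsto(S_jZ_j)$.*

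## 3 Main results

Our main result is the following converse to the common-center theorem of [1].

**Theorem 5.** *Let $T\ge2p+2$ and let $\mathcal W\subset\mathbb R^{p\times T}$ be a convex body. The following are equivalent.*

*(a) For some $s\in[2p,T-1]$, the set $\Sigma(X,Y)$ has a common center for all admissible data with $s$ regressors.*

*(b) For some $s\in[1,T-p-1]$ and each $X\in\mathbb R^{s\times T}$ of full row rank, there are a norm, a constant $\kappa<\infty$, and an affine map $\mathcal A:\mathbb E\to\mathbb R^{p\times s}$ such that*
$$\max_{\Theta\in\Sigma(X,Y)}|\mathcal A(Y)-\Theta|\le\kappa\operatorname{rad}\Sigma(X,Y)\tag{5}$$
*whenever $(X,Y)$ is admissible.*

*(c) There are $Q$ and $W_0$ such that (2) is a common center of $\Sigma(X,Y)$ for all $s$ and all admissible data.*

*(d) $\mathcal W$ is quadratic.*

Statement (a) assumes nothing about how the center depends on the data. Statement (b) asks only for approximate optimality in one norm. Each implies exact optimality of a single least-squares estimate in all norms. For $p=1$, the quadratic bodies are the ellipsoids, in agreement with the classical results.

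Some restriction on $s$ is needed in (a). For example, constrain each row of $W$ to an arbitrary convex body. For $s=1$, every set $\Sigma(X,Y)$ is then a box and has a common center, although $\mathcal W$ need not even be symmetric. For $s=T$, every symmetric body gives common centers.

The proof rests on five lemmas. We reduce both (a) and (b) to one first-order condition, construct an inner product from it, and then find the rotations.

A support function $h$ has *property* $\mathrm P_k$ if, for a.e. $X\in\mathbb R^{k\times T}$ and every $\theta\in\mathbb R^p$, there are $\Gamma\in\mathbb R^{p\times k}$ and $\gamma\in\mathbb R$ such that
$$dh(\Theta X)[\theta\eta-\Gamma X]=\gamma\quad\text{for a.e. }\Theta\in\mathbb R^{p\times k}.\tag{6}$$

The first lemma derives identities of this kind from symmetric sections. Using only a few off-center sections is in the spirit of the false centre theorem [11].

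**Lemma 6.** *Let $\mathcal W$ be the unit ball of a norm $h$, let $X$ have full row rank, and let $Y\in\mathbb E$. Suppose that $\Sigma(X,tY)$ is centrally symmetric for all small $t>0$. Then there is a $\Gamma$ such that $dh(w)[Y-\Gamma X]=0$ at every $w\in\mathbb E_X$ where $h$ is differentiable.*

*Proof.* Put $\mathcal S_t=\{\Theta:h(\Theta X+tY)\le1\}=-\Sigma(X,tY)$, and let $C_t$ be its center. Since $h$ is even,
$$\mathcal S_{-t}=-\mathcal S_t=\mathcal S_t-2C_t.$$
Moreover, $(1-th(Y))\mathcal S_0\subseteq\mathcal S_t\subseteq(1+th(Y))\mathcal S_0$, so $C_t=O(t)$. Choose a sequence $t\downarrow0$ along which $C_t/t$ converges, and call the limit $-\Gamma$.

Let $h$ be differentiable at $w=\Theta X$. By homogeneity, assume that $h(w)=1$. For small $t$, there is $\rho_t=1+O(t)$ with $h(\rho_tw+tY)=1$. Then $\rho_t\Theta$ is a boundary point of $\mathcal S_t$, so $\rho_t\Theta-2C_t$ is a boundary point of $\mathcal S_{-t}$. This gives $h(\rho_tw-2C_tX-tY)=1$.

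Expanding both equalities at $w$ and subtracting yields $dh(w)[2tY+2C_tX]=o(t)$. Divide by $2t$ and pass to the limit. ∎

The second lemma constructs the weight. It attaches an inertia ellipsoid to each section, a device borrowed from Finsler geometry [12], and shows that these ellipsoids fit together.

**Lemma 7.** *Let $p<k<T$, and let the support function $h$ of a convex body in $\mathbb E$ have property $\mathrm P_k$. Then there are a weight $Q$ and a linear functional $\lambda$ such that $f=h-\lambda$ satisfies*
$$df(w)=\langle S(w)w,\cdot\rangle_Q\quad\text{for a.e. }w\in\mathbb E,\text{ with some }S(w)\in\mathbb R^{p\times p}.\tag{7}$$

*Proof. Step 1: two invariants.* Let $\varphi$ be the support function of a convex body in $\mathbb R^{p\times k}$. Let $\mu$ be the probability measure with density proportional to $\omega(\Theta)=e^{-\varphi(\Theta)-\varphi(-\Theta)}$. Let $q[\varphi]$ be the quadratic form given by the inverse covariance of $\mu$, and let $\ell[\varphi]$ be the linear functional closest to $\varphi$ in $L^2(\mu)$.

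The coefficients of $q[\varphi]$ and $\ell[\varphi]$ are smooth functions of the integrals of $\pi\omega$ and $\pi\varphi\omega$, where $\pi$ runs over the monomials of degree at most two. For an invertible linear map $F$ and a linear functional $c$, a change of variables gives
$$q[\varphi\circ F+c]=q[\varphi]\circ F,\qquad\ell[\varphi\circ F+c]=\ell[\varphi]\circ F+c.\tag{8}$$

For $X\in\mathbb R^{k\times T}$ of full row rank, let $q_X$ and $\ell_X$ be the invariants of $\Theta\mapsto h(\Theta X)$. They are locally Lipschitz in $X$, because $h$ is Lipschitz and $\omega$ decays exponentially, locally uniformly in $X$. By (8), $q_{GX}(\Theta)=q_X(\Theta G)$ for invertible $G$, and likewise for $\ell$.

Let $X$ satisfy (6). By choosing $\Gamma$ and $\gamma$ on a basis, we may take them linear in $\theta$. For $a\in\mathbb R^k$, the functions
$$h\big(\Theta(X+ta\eta)\big)\quad\text{and}\quad h\big((\Theta+t\Gamma(\Theta a))X\big)+t\gamma(\Theta a)$$
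agree at $t=0$. By (6), their derivatives at $t=0$ also agree for a.e. $\Theta$. Dominated convergence and (8) give, for all $\Theta$,
$$\begin{aligned}\tfrac d{dt}\big|_{t=0}\,q_{X+ta\eta}(\Theta)&=2q_X\big(\Theta,\Gamma(\Theta a)\big),\\ \tfrac d{dt}\big|_{t=0}\,\ell_{X+ta\eta}(\Theta)&=\ell_X\big(\Gamma(\Theta a)\big)+\gamma(\Theta a),\end{aligned}\tag{9}$$
where $q_X(\cdot,\cdot)$ is the bilinear form of $q_X$.

*Step 2: gluing.* Write $X=\begin{bmatrix}w\\U\end{bmatrix}$ with $w\in\mathbb E$. Put $J=[I_p\ 0]$ and $\psi(X)=(q_X(J),\ell_X(J))$. Let $\mathcal O$ be the set of $X$ whose rows, together with $\eta$, are linearly independent. It is open and dense because $k<T$.

Fix $i>p$. Since $Je_i=0$, equation (9) shows that the derivative of $\psi$ in the direction $e_i\eta$ vanishes a.e. Being locally Lipschitz, $\psi$ is constant on a.e. line $X+te_i\eta$ in $\mathcal O$, and by continuity on all of them. Also, $\psi$ is unchanged when row $i$ is multiplied by a nonzero scalar. Dividing this row by $t$ and letting $t\to\infty$, we find that $\psi(X)$ is unchanged when row $i$ is replaced by $\eta$.

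Thus $\psi$ takes the same value at two matrices in $\mathcal O$ that differ only in row $i$. Changing one row at a time shows that $\psi(w;U)=\psi(w;U')$ for a dense set of triples $(w,U,U')$. By continuity, this holds whenever both matrices have full row rank.

Every $\Theta$ of full row rank equals $JG$ for some invertible $G$. Consequently, there are functions $q$ and $\lambda$ on the full-row-rank matrices in $\mathbb E$ such that
$$q_X(\Theta)=q(\Theta X),\qquad\ell_X(\Theta)=\lambda(\Theta X)\tag{10}$$
for all $\Theta$ and $X$ of full row rank.

Since $k>p$, every line in $\mathbb E$ parallel to a coordinate axis lies in some $\mathbb E_X$. On any box of full-row-rank matrices, $q$ and $\lambda$ are therefore polynomials of degree at most two in each entry separately. By interpolation, they are polynomials on the box. The full-row-rank matrices form a connected set, as $p<T$, so $q$ and $\lambda$ extend to polynomials on $\mathbb E$.

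By homogeneity, $q$ is a quadratic form and $\lambda$ is linear. By continuity, (10) holds for all $\Theta$. Hence $q=\|\cdot\|_Q^2$ for a weight $Q$.

*Step 3: orthogonality.* Let $X$ satisfy (6), and put $z(\theta)=\theta\eta-\Gamma(\theta)X$. Substituting (10) into (9) gives
$$\langle\Theta X,z(\Theta a)\rangle_Q=0,\qquad\lambda(z(\theta))=\gamma(\theta).$$
Take $a=e_i$ and $\Theta=\theta e_i^\top+\theta'e_j^\top$ with $j\ne i$, and subtract the case $\theta'=0$. This shows that $z(\theta)$ is $Q$-orthogonal to $\theta'e_j^\top X$. Since $k\ge2$, every $j$ can be used. Thus $z(\theta)=(I-P_X)(\theta\eta)$.

Let $g$ be the gradient of $f=h-\lambda$ for $\langle\cdot,\cdot\rangle_Q$. Equation (6) now says that $(I-P_X)g(\Theta X)$ is $Q$-orthogonal to $\mathbb E_\eta$ for a.e. $(\Theta,X)$. Fix an invertible $G$ such that this holds with $\Theta=JG$ for a.e. $X$, and change variables to $GX=\begin{bmatrix}w\\U\end{bmatrix}$. By Fubini's theorem and continuity in $U$, for a.e. $w$ we have
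$$(I-P_V)g(w)\perp_Q\mathbb E_\eta\tag{11}$$
for all $k$-dimensional spaces $V$ containing the row space $V_0$ of $w$.

*Step 4: the gradient.* Fix such a $w$ with full row rank and $\eta\notin V_0$. Let $V'\supseteq V_0$ have dimension $k-1$, with $\eta\notin V'$. For any row vector $b$, apply (11) to $V=V'+\mathbb R(\eta+tb)$ with small $t\ne0$. The residual is orthogonal to $\mathbb E_\eta$ and to $\mathbb E_{\eta+tb}$, hence to $\mathbb E_b$. Let $t\to0$. Since $b$ is arbitrary, the rows of $g(w)$ lie in $V'+\mathbb R\eta$.

As $k<T$, the intersection of these spaces is $V_0+\mathbb R\eta$. So $g(w)=Sw+\theta\eta$ for some $S$ and $\theta$. Finally, use (11) with a space $V$ not containing $\eta$. It gives $\|(I-P_V)(\theta\eta)\|_Q^2=0$, and thus $\theta=0$. ∎

The next two lemmas are algebraic. They will show that $S(w)$ in (7) acts self-adjointly.

**Lemma 8.** *Let $n>p$ and $N,A_1,\dots,A_n,S_1,\dots,S_n\in\mathbb R^{p\times p}$, with each $S_j$ symmetric. If $A_iS_j-S_jA_i=\delta_{ij}N$ for all $i,j$, then $N=0$.*

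*Proof.* Put $A_x=\sum_ix_iA_i$ and $S_y=\sum_jy_jS_j$, and fix $\theta\ne0$. The vectors $y$ with $S_y\theta\in\mathbb R\theta$ form a space of dimension at least $n-p+1\ge2$. If $y\ne0$ and $S_y\theta=\nu\theta$, then
$$(\nu I-S_y)A_x\theta=(x^\top y)N\theta\quad\text{for all }x.$$
Thus $N\theta$ lies in the range of the symmetric matrix $\nu I-S_y$, and is orthogonal to its kernel. This kernel contains $\theta$ and all $A_x\theta$ with $x\perp y$. Using two independent vectors $y$, we obtain
$$\theta^\top N\theta=0,\qquad\theta^\top A_x^\top N\theta=0\quad\text{for all }\theta,x.$$

Hence $N$ is skew-symmetric. Transposing the hypothesis shows that the matrices $A_i^\top$ satisfy it too, so we may replace each $A_i$ by its symmetric part. The second identity then gives $A_1N=NA_1$. Therefore $\operatorname{tr}N^2=\operatorname{tr}((NA_1-A_1N)S_1)=0$, and $N=0$. ∎

For a weight $R$ and $a,b\in\mathbb R^T$, define $R_{ab}\in\mathbb R^{p\times p}$ by $R_{ab}\theta=R(\theta b^\top)a$. Then $R_{ab}^\top=R_{ba}$, and $R_{aa}>0$ for $a\ne0$. For $S\in\mathbb R^{p\times p}$, put
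$$\Omega_S(a,b)=SR_{ab}-R_{ab}S^\top.$$
This expression is linear in each of $S,a,b$, and $\Omega_S(a,b)^\top=-\Omega_S(b,a)$.

**Lemma 9.** *Let $p+2\le d\le T$. For a.e. $B\in\mathbb R^{T\times d}$, every $S$ for which $\Omega_S$ vanishes on $\operatorname{im}B\times\operatorname{im}B$ satisfies $\Omega_S=0$.*

*Proof.* Let $b_1,\dots,b_d$ be the columns of $B$, and let
$$\mathcal J(B)=\{S:\Omega_S(b_i,b_l)=0\text{ for all }i,l\}.$$
This is the kernel of a matrix that depends polynomially on $B$. Let $\mathcal O$ be the set of $B$ of full column rank at which this kernel has minimal dimension. Then $\mathcal O$ is open, its complement is null, and the orthogonal projection onto $\mathcal J(B)$ is smooth on $\mathcal O$.

Fix $B\in\mathcal O$, $S\in\mathcal J(B)$, and $c\in\mathbb R^T$. For each $j$, choose a smooth curve $S^j(t)\in\mathcal J(B+tce_j^\top)$ with $S^j(0)=S$. Let $S_j$ be its derivative at zero. Differentiating the defining equations gives
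$$\Omega_{S_j}(b_i,b_l)+\delta_{ij}\Omega_S(c,b_l)+\delta_{lj}\Omega_S(b_i,c)=0.\tag{12}$$

Fix $l$, and put
$$F=R_{b_lb_l}^{-1/2},\quad\tilde S_j=FS_jF^{-1},\quad A_i=FR_{b_ib_l}F,\quad N=F\,\Omega_S(c,b_l)F.$$
For $j\ne l$, equation (12) reads $A_i\tilde S_j^\top-\tilde S_jA_i=\delta_{ij}N$. The case $i=l$ shows that $\tilde S_j$ is symmetric. Lemma 8, applied to the $d-1>p$ indices different from $l$, gives $N=0$. We have proved that
$$\Omega_S(c,b_l)=0\quad\text{for all }B\in\mathcal O,\ S\in\mathcal J(B),\ c\in\mathbb R^T,\ l\in[1,d].\tag{13}$$

It now follows from (12) that $S_j\in\mathcal J(B)$. Applying (13) along the curve gives $\Omega_{S^j(t)}(c',b_j+tc)=0$ for every $c'$. Its derivative at zero is
$$\Omega_{S_j}(c',b_j)+\Omega_S(c',c)=0.$$
The first term vanishes by (13). Hence $\Omega_S=0$. ∎

The last lemma produces the structure.

**Lemma 10.** *Let $T\ge2p+2$. If a Lipschitz function $f:\mathbb E\to\mathbb R$ satisfies (7), then $f$ is invariant under the rotations of a structure with weight $Q$.*

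*Proof.* For $z\in\mathbb E$, consider the smooth vector field $v_z(w)=(I-P_w)z$ on the set of full-row-rank matrices. By (7), $v_zf=0$ a.e., and hence as a distribution. So the commutators also satisfy $[v_z,v_{z'}]f=0$ as distributions. Since $f$ is Lipschitz, this holds a.e., and by bilinearity it holds for all $z,z'$ outside one null set.

For any constant matrix $S$, we have $\langle Sw,v_z(w)\rangle_Q=0$ identically. Differentiating along $v_{z'}$, exchanging $z$ and $z'$, and subtracting gives
$$\langle Sw,[v_z,v_{z'}]\rangle_Q=\langle Sv_{z'},v_z\rangle_Q-\langle Sv_z,v_{z'}\rangle_Q.$$
This is a pointwise identity, so we may substitute $S=S(w)$. For a.e. $w$, the bilinear form $\langle S(w)\,\cdot,\cdot\rangle_Q$ is therefore symmetric on the $Q$-orthogonal complement of $\mathbb E_w$.

Let $R=Q^{-1}$. This complement contains $R(\theta a^\top)$ whenever $wa=0$. Moreover,
$$\langle S\,R(\theta'b^\top),R(\theta a^\top)\rangle_Q=\theta^\top SR_{ab}\theta'.$$
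Thus $\Omega_{S(w)}$ vanishes on $\ker w\times\ker w$. If $w\in\mathbb E$ and $B\in\mathbb R^{T\times(T-p)}$ have independent standard Gaussian entries, then $\ker w$ and $\operatorname{im}B$ have the same distribution. Since $T-p\ge p+2$, Lemma 9 gives $\Omega_{S(w)}=0$ for a.e. $w$. The matrices $R(\theta a^\top)$ span $\mathbb E$, so left multiplication by $S(w)$ is $Q$-self-adjoint.

Let $\mathcal C$ consist of the $S\in\mathbb R^{p\times p}$ for which the $Q$-adjoint of left multiplication by $S$ is again a left multiplication. This is a unital algebra. It is closed under adjoints for the inner product $\langle\theta\eta,\theta'\eta\rangle_Q$ on $\mathbb R^p$. Let $\Lambda$ be the isometry of Proposition 4, and apply it columnwise to identify $\mathbb E$ with $\bigoplus_j\mathbb F_j^{a_j\times b_jT}$.

Elements of $\mathcal C$ have the same adjoints for $\langle\cdot,\cdot\rangle_Q$ and for the standard inner product on this space. The positive definite operator relating the two inner products therefore commutes with all left multiplications by tuples $(S_j)$. Hence it is right multiplication by Hermitian positive definite matrices $\Psi_j$. We obtain a structure with weight $Q$, in whose coordinates $S(w)$ acts by Hermitian matrices $S_j$.

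Let $K_j$ be skew-Hermitian. By (7), the derivative of $f$ along the vector field $(Z_jK_j)$ is a.e. equal to
$$\sum_j\operatorname{Re}\operatorname{tr}(Z_j^*S_jZ_jK_j^*)=0.$$
By Fubini's theorem and continuity, $f$ is invariant under $(Z_j)\mapsto(Z_je^{K_j})$. These exponentials cover all unitary matrices except the real ones with determinant $-1$. Those give no new images, because $Z_j$ has more columns than rows and is thus fixed by some reflection. ∎

We can now assemble the proof of the main theorem.

*Proof of Theorem 5.* Propositions 1 and 3(c) show that (d) implies (c). The estimate (2) is affine in $Y$, so (c) implies (a) and (b).

*(a) implies (d).* We first show that $\mathcal W$ is symmetric, following an idea of Rogers [10]. Choose a linear functional with a unique maximizer $W_+$ and a unique minimizer $W_-$ on $\mathcal W$. Let $W_0$ be their midpoint, and let $W\in\mathcal W$.

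Since $s\ge2p$, the matrices $W-W_0$ and $W_+-W_0$ lie in $\mathbb E_X$ for some $X$ of rank $s$. By Proposition 1, the section $\mathcal W\cap(W_0+\mathbb E_X)$ is centrally symmetric. Its symmetry exchanges $W_+$ and $W_-$, so its center is $W_0$. Hence $2W_0-W\in\mathcal W$.

After a translation, $\mathcal W$ is the unit ball of a norm $h$. Lemma 6 with $Y=\theta\eta$ shows that $h$ has property $\mathrm P_s$. By Lemmas 7 and 10, $h-\lambda$ is invariant under the rotations of a structure. These include $-I$, so $\lambda=0$. Proposition 3(a) gives (d).

*(b) implies (d).* Now let $h$ be the support function of $\mathcal W$, and put $k=T-s$, so that $p<k<T$. Take $X'\in\mathbb R^{k\times T}$ of full row rank such that $h$ is differentiable at a.e. point of $\mathbb E_{X'}$. Choose $X\in\mathbb R^{s\times T}$ of full row rank with $X'X^\top=0$. Write its estimator as $\mathcal A(Y)=\mathcal L(Y)+C$, with $\mathcal L$ linear.

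If $h$ is differentiable at $N\in\mathbb E_{X'}$, then (3) and (5) give $\mathcal A(\Theta X+\nabla h(N))=\Theta$ for all $\Theta$. Hence
$$\mathcal L(\Theta X)=\Theta,\qquad\mathcal L(\nabla h(N))=-C.$$
The first identity gives $\mathbb E=\ker\mathcal L\oplus\mathbb E_X$. Taking orthogonal complements, $\mathbb E=(\ker\mathcal L)^\perp\oplus\mathbb E_{X'}$. So for each $\theta$, there is a $\Gamma$ such that $\theta\eta-\Gamma X'$ is orthogonal to $\ker\mathcal L$.

By the second identity, the gradients $\nabla h(N)$ differ by elements of $\ker\mathcal L$. Therefore $dh(N)[\theta\eta-\Gamma X']$ does not depend on $N$. This is property $\mathrm P_k$.

By Lemmas 7 and 10, $h-\lambda$ is invariant under the rotations of a structure. Write $\lambda=\langle W_0,\cdot\rangle$. Then $h-\lambda$ is the support function of $\mathcal W-W_0$, and Proposition 3(b) gives (d). ∎

## 4 Applications to data-driven modeling

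We turn to the ARX models considered in [1]:
$$y(t+L)=\sum_{i=0}^{L-1}A_iy(t+i)+\sum_{j=0}^MB_ju(t+j)+w(t),\qquad t\in[0,T-1].\tag{14}$$
Here $y(t)\in\mathbb R^p$, $u(t)\in\mathbb R^m$, $m\ge1$, $L\ge1$, and $0\le M\le L$. This is (1) with $s=Lp+(M+1)m$. Column $t$ of $X$ stacks $y(t),\dots,y(t+L-1),u(t),\dots,u(t+M)$, and column $t$ of $Y$ is $y(t+L)$. We call such pairs *ARX data*.

Proposition 3(c) applies to these data. The converse statements need further arguments, since most pairs $(X,Y)$ are not ARX data.

### 4.1 A dichotomy for least squares

**Theorem 11.** *Fix the orders in (14), and let $T>2ps$. Let $\mathcal W$ be a convex body, $Q$ a weight, and $W_0\in\mathbb E$. Exactly one of the following holds.*

*(a) $\mathcal W$ is quadratic, and (2) is a common center for all admissible data.*

*(b) There are admissible ARX data for which $\Sigma(X,Y)$ is a singleton that does not contain the estimate (2).*

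In case (b), the estimate is not within any finite factor of the Chebyshev radius, in any norm.

*Proof.* The two cases exclude each other. We assume that (b) fails and prove (a). Consider the system
$$y_i(t+L)=y_{i+1}(t)+w_i(t)\quad(i<p),\qquad y_p(t+L)=u_1(t)+w_p(t).$$
For any scalar sequences $v=(v_1,\dots,v_m)$, it has the noise-free trajectory
$$y_i(t)=v_1(t+(i-1)L),\qquad u_1(t)=v_1(t+pL),\qquad u_l=v_l\quad(l>1).$$
Put $d_1=pL+M+1$ and $d_l=M+1$ for $l>1$. The regressor matrix $X(v)$ of this trajectory has the rows $(v_l(t+j))_{t=0}^{T-1}$ with $0\le j<d_l$.

Identify a row vector $n$ with the polynomial $\sum_tn(t)\xi^t$, and a sequence $v_l$ with the linear functional $\xi^t\mapsto v_l(t)$. If $N\in\mathbb E$ has rows $n_1,\dots,n_p$, then the entries of $NX(v)^\top$ are the numbers $v_l(\xi^jn_i)$ with $j<d_l$.

Set $n_0=1$. For a.e. $N$, the polynomials
$$\xi^jn_i,\qquad i\in[0,p],\quad j\in[0,2s-1],\tag{15}$$
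are linearly independent. Indeed, dependence is an algebraic condition, and it fails for $n_i=\xi^{2si}$, which is allowed because $T>2ps$. Fix such an $N$ at which the support function $h$ of $\mathcal W$ is differentiable. Put $W=\nabla h(N)$ and $\mathcal V=\{v:NX(v)^\top=0\}$.

By independence of (15), the map $v\mapsto NX(v)^\top$ is onto. So the system driven by the noise $W$ has a trajectory whose regressor matrix $X_1$ satisfies $NX_1^\top=0$.

Independence also lets us prescribe the first $2s$ samples of an element of $\mathcal V$. On these samples, take $v_l$ to be a unit impulse at time $d_1+\dots+d_l-1$. The first $s$ columns of $X(v)$ then form a permutation matrix. Hence $X_1+X(v)$ has full row rank for a dense set of $v\in\mathcal V$.

For these $v$, the data determine the system uniquely by (3). Since (b) fails, the estimate (2) equals this system. Its normal equations read
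$$Q(W-W_0)\,(X_1+X(v))^\top=0.$$
By continuity and subtraction, $Q(W-W_0)X(v)^\top=0$ for all $v\in\mathcal V$.

Let $z$ be a row of $Q(W-W_0)$, and take $v_l=0$ for $l>1$. Every functional that annihilates all $\xi^jn_i$ with $i\ge1$ and $j<d_1$ then annihilates all $\xi^jz$ with $j<d_1$. Thus
$$\xi^jz=\sum_{i=1}^pc_{ij}n_i,\qquad\deg c_{ij}<d_1,\qquad j\in[0,d_1-1].$$
Independence of (15) gives $c_{i,j+1}=\xi c_{ij}$. The degree bound then forces each $c_{i0}$ to be constant.

Therefore $Q(\nabla h(N)-W_0)=SN$ for some $S$. In other words, $h-\langle W_0,\cdot\rangle$ satisfies (7) with the weight $Q^{-1}$. As $T>2ps\ge2p+2$, Lemma 10 and Proposition 3(b) show that $\mathcal W$ is quadratic with center $W_0$ and weight $Q$. Propositions 3(c) and 1 complete the proof. ∎

### 4.2 Common centers for input-state data

For input-state models, no assumption on the form of the estimator is needed.

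**Theorem 12.** *Let $L=1$, $M=0$, $T\ge2p+2$, and $T>p+m$. Let $\mathcal W=-\mathcal W$ be a convex body. Then $\Sigma(X,Y)$ has a common center for all admissible ARX data if and only if $\mathcal W$ is quadratic.*

*Proof.* Sufficiency follows from Theorem 5. For necessity, let $X=\begin{bmatrix}w\\U\end{bmatrix}$ have full row rank $s=p+m$, where $w$ has columns $w_1,\dots,w_T$. For $\theta\in\mathbb R^p$, put $Y_\theta=[w_2\ \cdots\ w_T\ \theta]$.

For small $t>0$, the states $tw_1,\dots,tw_T,t\theta$ and the inputs $U$ form admissible ARX data. Their set of data-consistent systems is an invertible linear image of $\Sigma(X,tY_\theta)$. By Proposition 1, the latter set is symmetric.

Apply Lemma 6 to $Y_\theta$ and to $Y_0$, and subtract. Since $Y_\theta-Y_0=\theta\eta$, the norm with unit ball $\mathcal W$ has property $\mathrm P_s$. Lemmas 7 and 10 apply, and evenness gives $\lambda=0$ as before. By Proposition 3(a), $\mathcal W$ is quadratic. ∎

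### 4.3 Instantaneous bounds

Separate bounds on the noise over different time intervals always fall outside the class.

**Proposition 13.** *Let $T=T_1+T_2\ge2p+2$ with $T_1,T_2\ge1$, and let $\mathcal W_i\subset\mathbb R^{p\times T_i}$ be convex bodies. Then $\mathcal W=\{[W_1\ W_2]:W_i\in\mathcal W_i\}$ is not quadratic.*

*Proof.* Suppose that it is. We may assume that $W_0=0$ and $T_1\ge p$. Let $W$ maximize $\|\cdot\|_Q$ on $\mathcal W$. Since $b_jT_1\ge a_j$, some matrix $[W_1\ 0]$ has the same values $G_j$ as $W$. By (4), it belongs to $\mathcal W$ and is also a maximizer. However, $[W_1\ \pm W_2]\in\mathcal W$ for some $W_2\ne0$, and one of these two matrices has a larger norm. ∎

In particular, let each noise sample be confined to a convex body of any shape. Then every weighted least-squares estimate falls under case (b) of Theorem 11 when $T>2ps$. If the assumptions of Theorem 12 hold, there are also input-state data for which no estimate is optimal in all norms.

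### 4.4 Unitarily invariant norms

In [1], unitarily invariant norms measure the estimation error. They also describe all quadratic noise models that have no preferred output direction.

**Proposition 14.** *Let $\mathcal W$ be a convex body with $U\mathcal W=\mathcal W$ for every orthogonal $U\in\mathbb R^{p\times p}$. Then $\mathcal W$ is quadratic if and only if $\mathcal W=\{W:|W\Psi^{1/2}|\le1\}$ for some $\Psi>0$ and some unitarily invariant norm.*

*Proof.* Sufficiency follows from Proposition 3(a). Suppose that $\mathcal W$ is quadratic. Taking $U=-I$ shows that its center is zero. Its unique inscribed ellipsoid of maximal volume is invariant under all $U$, and so has the form $\operatorname{tr}(W\Psi W^\top)\le1$.

By Proposition 3(c), for every nonzero row vector $x$, the involution $I-2P_x$ preserves $\mathcal W$, and hence this ellipsoid. In the coordinates $W\Psi^{1/2}$, it is therefore an orthogonal involution whose $(-1)$-eigenspace is $\mathbb E_{x\Psi^{1/2}}$. This is right multiplication by a Householder matrix. Such matrices generate the orthogonal group, so $\mathcal W\Psi^{1/2}$ is orthogonally invariant on both sides. ∎

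## 5 Conclusions

For $T\ge2p+2$, we have classified the convex bodies of noise matrices that give a norm-independent Chebyshev center for all regression data. They are the quadratic ones, and they are also the only ones for which affine estimators are optimal up to a finite factor. Under the assumptions of Theorems 11 and 12, trajectory data suffice to force the same conclusion.

We do not claim that the bounds on $T$ and $s$ are sharp. Noise sets that are nonconvex or have empty interior are not covered. It also remains open whether Theorem 12 extends to general ARX orders and to noise sets that are not symmetric about the origin.
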